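# Local Causal Structure Learning with Θ(n log n) Independence Tests in the Presence of Latent Variables and Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Local causal discovery seeks the edges of the partial ancestral graph (PAG) at one target among $n$ observed variables. The MMB-by-MMB algorithm of Xie et al. (2024) and its successors learn Markov blankets one at a time. In the worst case this takes order $n^2$ conditional independence tests, even if every blanket has three elements. We give a deterministic algorithm that recovers all edges and marks at the target with $O(mn\log n+m^22^mn)$ oracle tests. Here $m$ is the largest blanket size among the possible ancestors of the target and of its neighbours. The algorithm does not need to know $m$, the rest of the graph may be arbitrarily dense, and latent variables and selection bias are allowed. We prove a lower bound of $\Omega(n\log n+m2^mn)$ tests. For each fixed $m\ge3$, local learning therefore takes $\Theta(n\log n)$ tests, whereas global learning takes $\Omega(n^2)$. We also show that the blankets of the possible ancestors of the target alone, on which existing stop rules rely, do not determine its direct effects.

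## 1. Introduction

With latent variables and selection bias, the causal information carried by conditional independence (CI) relations is summarized by a PAG, which the FCI algorithm learns (Spirtes et al., 1999; Zhang, 2008). Often only the edges at one target $T$ are wanted, and one hopes to get them for much less than the cost of the whole graph.

Xie et al. (2024) proposed MMB-by-MMB for this task. Their main theorem states that, without selection bias, it finds the same direct causes and effects of $T$ as a global method. Li et al. (2026a,b) carried the approach to selection bias and to cycles. If $r$ variables are processed and their blankets have size at most $b$, the approach costs $O(r(n+b^22^b))$ tests. An orientation at $T$ can depend on a distant collider, so $r$ can be of order $n$. The cost is then quadratic, as it is for global learning.

We show that the quadratic cost is avoidable. Our contributions are the following.

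1. We give an algorithm, MMB-Sweep, that finds the PAG edges at $T$ with $O(mn\log n+m^22^mn)$ tests, allowing latent variables and selection bias (Theorem 4).
2. We prove that this is optimal up to a factor $O(m)$, even among randomized algorithms and even for DAGs (Theorem 5).
3. We identify a set of blankets that determines all marks at $T$ (Theorem 1), and show that the smaller set behind earlier stop rules does not (Theorem 2).

## 2. Related Works

**Local structure learning.** Blanket-by-blanket search was developed by Wang et al. (2014) for DAGs and by Xie et al. (2024) for latent variables. The closest recent methods are LoCaLS (Li et al., 2026a) and LoCL (Li et al., 2026b). The bound stated for LoCL is $O(r(n+L(b)))$, where $L(b)$ is the cost of one local problem. Examples in which stop rule $\mathcal R3$ of MMB-by-MMB loses an orientation appear in Appendix H of arXiv:2612.10686. Theorem 2 shows that no better reasoning within the blankets of the possible ancestors of $T$ can restore completeness.

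**Global structure learning.** We rely on the complete orientation rules of Zhang (2008). Our arrowhead rules are the standard inferences from minimal dependence and independence (Spirtes et al., 1999), and Lemma 1 is a variant of the analysis of Claassen and Heskes (2011). The additional step here is to locate the evidence in specific blankets. Lower bounds for global learning are given by Akbari et al. (2021) and Franquesa Monés et al. (2026). We borrow from this literature the device of hiding a missing edge in a clique (see also Zhang et al., 2024).

**Blanket learning and graph reconstruction.** Total conditioning finds one blanket with $n-1$ tests (Pellet and Elisseeff, 2008). Subquadratic reconstruction is known for bounded-degree trees from separator queries (Jagadish and Sen, 2013), and for undirected Gaussian models of bounded degree and treewidth from covariance queries (Lugosi et al., 2021). Binary search for edges is also standard (Angluin and Chen, 2008). These methods do not apply directly to causal graphs, where enlarging a conditioning set can create dependence.

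We know of no earlier complete local algorithm with a subquadratic worst-case number of pairwise tests, even for DAGs with bounded blankets.

## 3. Preliminaries

### 3.1 Graph Terminology and Notations

**Ancestral graphs.** Let $\mathcal M$ be a maximal ancestral graph (MAG) on $\mathbf O$, with $|\mathbf O|=n$ (Richardson and Spirtes, 2002). Its edges are directed, bidirected or undirected. It has no directed or almost directed cycle, no arrowhead meets an endpoint of an undirected edge, and every nonadjacent pair can be m-separated. Its PAG $\mathcal P$ shows the marks common to all Markov equivalent MAGs and has circles elsewhere. An asterisk stands for any mark.

The set of ancestors $An(X)$ includes $X$. Let $Un$ be the set of endpoints of undirected edges, and put
$$An^*(X)=An(X)\cup Un .$$
An edge between $x$ and $y$ has an arrowhead at $y$ exactly when $y\notin An^*(x)$. A path is *uncovered* if any two vertices at distance two on it are nonadjacent.

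**Markov blankets.** A *collider path* is a path whose interior vertices are all colliders; a single edge counts. A collider walk between distinct vertices can be shortened to a collider path. For $B\subseteq\mathbf O$, let $H_B$ be the undirected graph on $B$ that joins two vertices when a collider path inside $B$ does. Write $H=H_{\mathbf O}$. The blanket $MMB(x)$ is the neighbourhood of $x$ in $H$, and $MMB^+(x)=MMB(x)\cup\{x\}$.

**Possible ancestors.** Fix a set $\mathbf R$ of *roots*. Its set $\mathbf A$ of possible ancestors is the smallest superset of $\mathbf R$ with this property: if $x\in\mathbf A$ and $\mathcal P$ has an edge between $x$ and $y$ with no arrowhead at $y$, then $y\in\mathbf A$. Put
$$m=\max_{x\in\mathbf A}|MMB(x)| .$$
An edge *touches* $\mathbf A$ if it has an endpoint in $\mathbf A$, and is *inside* $\mathbf A$ if it has both.

### 3.2 Problem Definition

We assume the Markov and faithfulness conditions, so CI coincides with m-separation in $\mathcal M$. As in Xie et al. (2024), a *test* asks an oracle whether $a\perp b\mid S$, for two single variables $a,b$ and a set $S\subseteq\mathbf O\setminus\{a,b\}$.

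**Goal.** Given $T$, find every edge of $\mathcal P$ at $T$, with both of its marks, using few tests.

## 4. MMB-Sweep Algorithm

**Basic idea.** We build all the relevant blankets together, as a subgraph of $H$. If every variable left out of a conditioning set is known to carry a tail, the test is an exact connectivity query in $H$. Binary search then finds edges of $H$ at $O(\log n)$ tests each. When a dependence cannot be explained by such variables, binary search finds a new variable that carries a tail. Variables with large blankets stay in the conditioning set, so we never pay to learn their blankets.

All proofs are in Appendix B.

### 4.1 Principle of the Algorithm

The design rests on three questions.

- **Q1.** Which blankets determine the marks at $T$?
- **Q2.** Would the blankets of the possible ancestors of $T$ suffice?
- **Q3.** How can one test between two variables inspect many potential edges?

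We begin with Q1. Suppose each $x$ in a set $\mathbf D$ has a *window* $W_x\ni x$ that has been *examined*, meaning that all tests involving only variables of $W_x$ have been performed. We record statements by applying the following rules exhaustively.

- **A1.** If $a\perp b\mid S$ and $a\not\perp b\mid S\cup\{y\}$ within one window, record $y\notin An^*(x)$ for all $x\in S\cup\{a,b\}$.
- **A2.** If, within one window, $x$ belongs to an inclusion-minimal separator of $p$ and $y$, and $x\notin An^*(p)$ is recorded, record $y\notin An^*(x)$.
- **A3.** For each $a\in\mathbf D$ and each $b\in W_a$ separated from $a$ by a subset of $W_a$, fix one such subset $S$. For all $x\in S\cap\mathbf D$ and $y\in W_x\setminus(S\cup\{a,b\})$, test $a\perp b\mid S\cup\{y\}$. If they are dependent, record $y\notin An^*(x)$.

**Theorem 1 (Sufficient blankets).**

*(a) Every recorded statement holds in every MAG Markov equivalent to $\mathcal M$.*

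*Suppose further that $\mathbf A\subseteq\mathbf D$ and $W_x=MMB^+(x)$ for all $x\in\mathbf A$.*

*(b) A variable $y\ne x$ is adjacent to $x\in\mathbf A$ exactly when $y\in W_x$ and no subset of $W_x$ separates them. For every edge $x\ast\!\!\to y$ of $\mathcal P$ touching $\mathbf A$, the statement $y\notin An^*(x)$ is recorded.*

*(c) From these adjacencies and arrowheads, Zhang's rules applied to the edges inside $\mathbf A$ give exactly their marks in $\mathcal P$, without further tests.*

Thus $\mathbf R=\{T\}\cup Adj(T)$ determines everything at $T$. The choice $\mathbf R=\{T\}$ leaves open only the distinction between $T\to y$ and $T\circ\!\!\to y$. The answer to Q2 is that this distinction can be very expensive.

**Theorem 2 (The neighbours are needed).** *For every $n\ge8$ there is a family of DAGs on $n$ variables such that:*

*(a) in each, the possible ancestors of $T$ are $T,p_1,p_2$, and all three have $MMB^+$ equal to the same six-element set $W$;*

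*(b) all members agree on every test of a pair that meets $W$, but they do not agree on the PAG edges at $T$;*

*(c) any algorithm that finds these edges with probability at least $2/3$ on every member needs $\Omega(n^22^n)$ tests.*

**Remark 1.** LoCL stops when no unprocessed variable has a potentially anterior path to $T$. On this family it processes only $T,p_1,p_2$, so by (b) it misses a mark on some member. The same happens with rule $\mathcal R3$ of MMB-by-MMB if $p_1,p_2$ are processed directly after $T$. The completeness claims for these stop rules therefore need correction, and Theorem 1 supplies one.

We turn to Q3. Call a variable *safe* if some edge of $\mathcal M$ has a tail at it. Write
$$\mathrm{Dep}(a,b;X)\quad\text{for the statement}\quad a\not\perp b\mid\mathbf O\setminus(X\cup\{a,b\}).$$

**Theorem 3 (Safe variables).**

*(a) If $\mathrm{Dep}(a,b;X)$, then $H$ has a path from $a$ to $b$ with interior in $X$.*

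*(b) If all variables of $X$ are safe, the converse holds.*

*(c) If $a\not\perp b\mid S$ and $a\perp b\mid S\cup\{w\}$, then $w$ is safe.*

*(d) If $w$ has two $H$-neighbours that are nonadjacent in $H$, then $w$ is safe.*

**Example 1.** The case $X=\emptyset$ is total conditioning. Safety cannot be dropped from (b): for $a\to w\leftarrow b$, the graph $H$ is a triangle, but $\mathrm{Dep}(a,b;\{w\})$ is false.

### 4.2 The Sweeping Approach

The algorithm keeps a subgraph $F$ of $H$, a set $U$ of variables known to be safe, and a threshold $k$. All three only grow. A variable is *light* if its degree in $F$ is at most $k$, and *heavy* otherwise. The set $\mathbf D$ consists of the light variables, and $W_x$ consists of $x$ and its $F$-neighbours. Answers are stored, so no test is repeated.

The estimate $\hat{\mathbf A}$ is the smallest superset of $\mathbf R$ that contains $y$ whenever there is $x\in\hat{\mathbf A}\cap\mathbf D$ such that $y\in W_x\setminus\{x\}$, no subset of $W_x$ separates $x$ and $y$, and $y\notin An^*(x)$ is not recorded.

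**Algorithm 1: MMB-Sweep**

1. Find $MMB(T)$ by total conditioning, and examine $MMB^+(T)$ to find $Adj(T)$. If it is empty, return.
2. Find the blanket of each root by total conditioning, and put the corresponding edges in $F$. Let $k$ be the largest size of these blankets, and let $U=\emptyset$.
3. Run Sweep$(\mathbf O)$.
4. Repeat $k$ times: run Sweep$(U)$, examine the windows of all light variables, and add to $U$ every variable that these examinations show to be safe by Theorem 3(c).
5. Apply A1–A3 and compute $\hat{\mathbf A}$. If it contains a heavy variable, increase $k$ by one and go to line 3.
6. Return the edges touching $\hat{\mathbf A}$, oriented as in Theorem 1.

**Algorithm 2: Sweep$(X)$.** The set $X$ is fixed at the start of the call. An ordered pair $(y,z)$ of distinct variables is *eligible* if $z\in\mathbf R$, or if $y$ and $z$ have a common light $F$-neighbour.

1. While some eligible pair $(y,z)$ has not been handled in this call, handle it as follows.
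   - If $\mathrm{Dep}(y,z;\emptyset)$, add $yz$ to $F$.
   - Otherwise let $X'$ be the set of light variables in $X\setminus\{y,z\}$ that are not $F$-adjacent to $y$. While $\mathrm{Dep}(y,z;X')$, run Link$(y,z,X')$ and recompute $X'$.
2. Add to $U$ every light variable with two $F$-neighbours that are nonadjacent in $F$.

**Algorithm 3: Link$(y,z,X')$**

1. While $\mathrm{Dep}(y,z;X'\cap U)$ is false, use binary search to find a set $Y$ with $X'\cap U\subseteq Y\subset X'$ and a variable $w\in X'\setminus Y$ such that $\mathrm{Dep}(y,z;Y)$ is false and $\mathrm{Dep}(y,z;Y\cup\{w\})$ is true. Add $w$ to $U$.
2. Call the components of $F[X'\cap U]$ *pieces*. Find an inclusion-minimal family of pieces whose union $Y$ satisfies $\mathrm{Dep}(y,z;Y)$. Order it as $C_1,\dots,C_q$ from $y$ to $z$.
3. With $C_0=\{y\}$, find an edge of $H$ between $C_{i-1}$ and $C_i$ for each $i\le q$, and add it to $F$.

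Lemma 3 gives the implementation of these three searches.

**Theorem 4 (Correctness and number of tests).** *Let $\mathbf R=\{T\}\cup Adj(T)$ or $\mathbf R=\{T\}$, and suppose $T$ is not isolated. For every MAG, with or without undirected edges, MMB-Sweep performs*
$$O(mn\log n+m^22^mn)$$
*tests. It returns all adjacencies and arrowheads of $\mathcal P$ on edges touching $\mathbf A$, and all marks of $\mathcal P$ on edges inside $\mathbf A$. In particular, with the first choice of roots it returns exactly the edges of $\mathcal P$ at $T$.*

An isolated target is recognized after $n-1$ tests.

**Remark 2.** The $\sigma$-separations of a cyclic graph with latent confounders coincide with the m-separations of an acyclic one (Mooij and Claassen, 2020). Under the $\sigma$-Markov and $\sigma$-faithfulness conditions, MMB-Sweep therefore returns the same edges at $T$ as FCI, within the same bound.

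### 4.3 Complexity of Local Learning

**Theorem 5 (Lower bound).** *Let $3\le m\le n-2$. Suppose a randomized algorithm makes at most $Q$ tests and finds the PAG edges at $T$ with probability at least $2/3$ on every $n$-variable DAG whose blankets all have size at most $m$. Then*
$$Q=\Omega(n\log n+m2^mn).$$

For fixed $m\ge3$ the worst-case complexity is thus $\Theta(n\log n)$. On the graph $G$ in the proof, MMB-by-MMB and LoCL process $\Omega(n)$ variables and spend $\Omega(n^2)$ tests on total conditioning. Every global algorithm also needs $\Omega(n^2)$ tests in the worst case, since only a test of the pair $a,b$ distinguishes the empty graph from the graph with the single edge $a\to b$.

**Remark 3.** Theorem 1 also gives a complete sequential algorithm: while $\hat{\mathbf A}\not\subseteq\mathbf D$, learn and examine the blanket of one more variable of $\hat{\mathbf A}$. With $r$ and $b$ referring to this run, it costs $O(r(n+b^22^b))$ tests. Alternating its tests with those of MMB-Sweep achieves the smaller of the two bounds.

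## 5. Conclusion and Further Work

With bounded blankets, the PAG edges at a target can be learned with $\Theta(n\log n)$ tests, so local learning is provably cheaper than global learning. A factor $O(m)$ remains between our bounds. The results concern oracle tests, and like total conditioning the algorithm uses large conditioning sets. Its finite-sample behaviour, and the complexity under a limit on the size of conditioning sets, remain to be studied.

## Appendix A. Definitions and Quoted Results

**Fact 1** (Richardson and Spirtes, 2002, Theorem 3.18). *We have $a\perp b\mid S$ if and only if $S$ separates $a$ from $b$ in $H_B$, where $B=An^*(S\cup\{a,b\})$.*

The original statement uses the anterior set. The additional vertices of $B$ lie in $Un$ and have no edge to the anterior set, so they do not matter. We use four consequences.

- **(C1)** If $S$ separates $a,b$, so does $S\cap An^*(a,b)$. Indeed, $H_{An^*(a,b)}$ is a subgraph of $H_B$.
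- **(C2)** If $S$ separates $a,b$ and $S\cup\{y\}$ does not, then $y\notin An^*(S\cup\{a,b\})$. Otherwise both tests would refer to the same graph $H_B$.
- **(C3)** Let $a,b$ be nonadjacent and $B=An^*(a,b)$. By maximality and (C1), they are nonadjacent in $H_B$. Hence $(W\cap B)\setminus\{a,b\}$ separates them whenever $W$ contains all $H_B$-neighbours of $b$. In particular, this holds for $W=MMB^+(b)$.
- **(C4)** If a collider path inside $An^*(a,b,y)$ joins $a$ and $b$, then no set containing $y$ separates them.

A path $\langle\theta,\dots,\alpha,\beta,\gamma\rangle$ with at least three edges is *discriminating for $\beta$* if $\theta,\gamma$ are nonadjacent and every vertex strictly between $\theta$ and $\beta$ is a collider on the path and a parent of $\gamma$. A path is *potentially directed* (p.d.) if no edge has an arrowhead at its earlier end or a tail at its later end. Zhang's rules are as follows.

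- **Z0.** Orient the unshielded colliders.
- **Z1.** If $\alpha\ast\!\!\to\beta\circ\!\!-\!\!\ast\,\gamma$ with $\alpha,\gamma$ nonadjacent, orient $\beta\to\gamma$.
- **Z2.** If $\alpha\to\beta\ast\!\!\to\gamma$ or $\alpha\ast\!\!\to\beta\to\gamma$, and $\alpha\ast\!\!-\!\!\circ\,\gamma$, orient $\alpha\ast\!\!\to\gamma$.
- **Z3.** If $\alpha\ast\!\!\to\beta\leftarrow\!\!\ast\,\gamma$, $\alpha\ast\!\!-\!\!\circ\,\theta\circ\!\!-\!\!\ast\,\gamma$ and $\theta\ast\!\!-\!\!\circ\,\beta$, with $\alpha,\gamma$ nonadjacent, orient $\theta\ast\!\!\to\beta$.
- **Z4.** On a discriminating path for $\beta$ with $\beta\circ\!\!-\!\!\ast\,\gamma$, orient $\beta\to\gamma$ if $\beta$ is in the separator of $\theta,\gamma$. Otherwise orient $\alpha\leftrightarrow\beta\leftrightarrow\gamma$.
- **Z5.** If all consecutive triples of a cycle of $\circ\!\!-\!\!\circ$ edges are unshielded, make its edges undirected.
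- **Z6, Z7.** Replace the circle in $\beta\circ\!\!-\!\!\ast\,\gamma$ by a tail if $\alpha-\beta$, or if $\alpha-\!\!\circ\,\beta$ with $\alpha,\gamma$ nonadjacent.
- **Z8–Z10.** Orient $\alpha\circ\!\!\to\gamma$ as $\alpha\to\gamma$ in each of these cases:
  - $\alpha\to\beta\to\gamma$ or $\alpha-\!\!\circ\,\beta\to\gamma$;
  - an uncovered p.d. path from $\alpha$ to $\gamma$ has a second vertex distinct from and nonadjacent to $\gamma$;
  - uncovered p.d. paths from $\alpha$ to two parents of $\gamma$ have distinct nonadjacent second vertices.

**Fact 2** (Zhang, 2008). *Start from the skeleton with circle marks. Applying Z0 and then exhausting Z1–Z4 gives a graph $\mathcal P_0$ with exactly the arrowheads of $\mathcal P$. Exhausting Z5, then Z6–Z7, then Z8–Z10 gives $\mathcal P$. Moreover, if $a\ast\!\!\to b\circ\!\!-\!\!\ast\,c$ is in $\mathcal P$, so is $a\ast\!\!\to c$ (Lemma A.1 there).*

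**Fact 3** (Spirtes and Richardson; see Zhang, 2008). *Two MAGs are Markov equivalent if and only if they have the same adjacencies and unshielded colliders, and a vertex has the same collider status on every path that is discriminating for it in both.*

## Appendix B. Proofs

### B.1 Proof of Theorem 1

A *witness for $y$* is a nonadjacent pair $a,b$ together with a collider path between them inside $An^*(a,b,y)$. By (C3), this path has an interior vertex outside $An^*(a,b)$, and $y\notin An^*(a,b)$.

**Lemma 1.** *Every edge $x\ast\!\!\to y$ of $\mathcal P$ satisfies one of the following.*

- *(I) $x\to y$ in $\mathcal M$, and $p\ast\!\!\to x$ in $\mathcal P$ for some $p$ nonadjacent to $y$.*
- *(II) Some witness $a,b$ for $y$ has $x\in An(a,b)$.*
- *(III) Some witness $a,b$ for $y$ has $a-x-b$ in $\mathcal M$.*

*Proof.* We first prove the lemma with (I) replaced by a weaker statement.

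- (I′) There are nonadjacent $p,c$ with $p\ast\!\!\to x$ in $\mathcal P$, $x\to c$ in $\mathcal M$, and $c\in An(y)$.

Each of (I′), (II) and (III) is preserved when $y$ is replaced by a descendant. We use induction along a derivation of $\mathcal P_0$.

*Z0.* The unshielded collider is a witness with endpoint $x$, so (II) holds.

*Z1.* This gives (I′) with $c=y$.

*Z3.* The pair $\alpha,\gamma$ is a witness, and $x=\theta$ is a non-collider between them in $\mathcal M$. Either $x$ is a parent of one of them, giving (II), or both edges are undirected, giving (III).

*Z2.* If $\beta\to y$ in $\mathcal M$, the claim is inherited from the earlier arrowhead $x\ast\!\!\to\beta$. Otherwise $x\to\beta\leftrightarrow y$ in $\mathcal M$. The earlier arrowhead $\beta\ast\!\!\to y$ cannot satisfy (I′), as $\beta\notin An(y)$. It cannot satisfy (III), as $\beta\notin Un$. So it satisfies (II), and the same witness works for $x\in An(\beta)$.

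*Z4.* The arrowhead at $\gamma$ inherits the claim from $\beta\ast\!\!\to\alpha$, since $\alpha\to\gamma$. In the collider outcome, the discriminating path is a witness for $\beta$. Since $\alpha,\gamma\in An(\gamma)$, both arrowheads at $\beta$ satisfy (II).

Now suppose (I′) holds. Then $x\to y$ in $\mathcal M$, and $p$ is not a descendant of $x$. If $p,y$ are nonadjacent, we have (I). Otherwise a directed path from $c$ to $y$ contains an edge $c'\to c''$ with $c'$ nonadjacent to $p$ and $c''$ adjacent to $p$. Since $x\notin An^*(p)$, also $c''\notin An^*(p)$. Thus $p\ast\!\!\to c''\leftarrow c'$ is a witness for $y$, and (II) holds. ∎

**Lemma 2.** *Suppose $x\ast\!\!\to y$ satisfies (II). Let $w=x$, or let $w=y$ provided $x\leftrightarrow y$ in $\mathcal M$. Then A1, applied in $W=MMB^+(w)$, records $y\notin An^*(x)$.*

*Proof.* Call $v$ *exposed* if some collider walk from $w$ ends with an arrowhead at $v$. Any vertex with a collider path into an exposed vertex belongs to $W$.

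Let $E=An(y)\setminus An^*(x)$, and note that $y\in E$. Every $v\in E$ adjacent to $x$ is exposed. Indeed $x\ast\!\!\to v$, which settles the case $w=x$. If $w=y$, then $x\notin An^*(y)\supseteq An^*(v)$, so $y\leftrightarrow x\leftrightarrow v$ is a collider walk.

We next choose a witness as in (II) with an exposed interior vertex.

*Case 1: some vertex of $E$ is nonadjacent to $x$.* A directed path from it to $y$ stays in $E$. It therefore contains an edge $v'\to v$ with $v'$ nonadjacent to $x$ and $v$ adjacent to $x$. Take the witness $x\ast\!\!\to v\leftarrow v'$.

*Case 2: all of $E$ is adjacent to $x$.* Keep the given witness. Its interior vertex outside $An^*(a,b)$ lies in $E$, so is exposed.

In both cases the endpoints $a,b$ lie in $W$. Put $B=An^*(a,b)$. We claim that $W$ contains all $H_B$-neighbours of one endpoint. This is clear if $w\in\{a,b\}$, so assume not.

Name the endpoints so that $x\in An(b)$ and $b\notin An(a)$. Then $b$ has no child in $B$. Also $b\notin Un$, because either $b$ is a proper descendant of $x$, or $b=x\leftrightarrow y$. So every edge at $b$ inside $B$ has an arrowhead at $b$, and it suffices to show that $b$ is exposed.

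Let $c$ be the neighbour of $b$ on the witness path. If $c\leftrightarrow b$, then $b$ is exposed through that path. If $b\to c$, then $c\notin B$, so $c\in An(y)$ and hence $x\in An(y)$. This forces $w=x$. As $w\notin\{a,b\}$, we are in Case 2 and $b\ne x$. Then $b\in E$, so $b$ is exposed. The claim follows.

By (C3), $S=(W\cap B)\setminus\{a,b\}$ separates $a$ and $b$. We have $x\in S\cup\{a,b\}$ and $y\in W\setminus B$. By (C4), $S\cup\{y\}$ does not separate them. So A1 applies. ∎

**Part (a).** Rules A1 and A3 are valid by (C2). In A2, (C1) gives $x\in An^*(p,y)$. Since $x\notin An^*(p)$, the variable $y$ is a proper descendant of $x$, so $y\notin An^*(x)$. These arguments apply to every member of the equivalence class.

**Part (b).** The adjacency claim follows from (C3). For an edge $x\ast\!\!\to y$ touching $\mathbf A$, we use Lemma 1 and induction on $|An(y)|$.

If $x\notin\mathbf A$, then $y\in\mathbf A$, and the edge is bidirected. This excludes (I) and (III), so Lemma 2 applies with $w=y$. From now on let $x\in\mathbf A$.

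In case (II), apply Lemma 2 with $w=x$.

In case (III), we have $a\in\mathbf A$ and $b\in W_a$. By (C3), rule A3 fixes a separator $S$ for this pair. It contains the non-collider $x$. By (C4), $y\notin S$ and $S\cup\{y\}$ is not a separator. So A3 records the statement.

In case (I), $x\notin An^*(p)$ is recorded by induction. Put $B=An^*(p,y)$. As $y\notin An^*(p)$, all edges at $y$ inside $B$ have an arrowhead at $y$. Since $x\to y$, all $H_B$-neighbours of $y$ lie in $W_x$. By (C3), $W_x$ contains a separator of $p$ and $y$, hence a minimal one. That separator contains the non-collider $x$, so A2 applies.

**Part (c).** Consider an application of Z1 or Z4–Z10 that puts a tail on an edge inside $\mathbf A$. Apart from the separator in Z4, it reads only three kinds of information: adjacencies and nonadjacencies with an endpoint in $\mathbf A$, arrowheads on edges touching $\mathbf A$, and marks inside $\mathbf A$. We check this rule by rule.

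- For Z1 it is immediate.
- In Z4, the vertices between $\theta$ and $\beta$ are parents of $\gamma$, so lie in $\mathbf A$.
- Rules Z5–Z10 are applied when all arrowheads are present. Every vertex they use reaches the oriented edge along a path with no arrowhead pointing back, so lies in $\mathbf A$.

Start from the arrowheads given by (b), and exhaust Z1 and Z4 inside $\mathbf A$, always taking the tail outcome of Z4. By induction along the derivation of $\mathcal P_0$, this produces all its tails inside $\mathbf A$.

Conversely, every tail so produced is in $\mathcal P_0$. By induction, the premises other than the circle hold in $\mathcal P_0$. That graph is closed under both rules, so the mark is not a circle there. It is not an arrowhead either, since all arrowheads were already present.

For each remaining block of rules in Fact 2, perform the applications inside $\mathbf A$ first, and then finish the block globally. Changes to other edges cannot enable a further application inside $\mathbf A$. Hence the marks inside $\mathbf A$ agree with a global run after every block, and finally with $\mathcal P$. ∎

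### B.2 Proof of Theorem 2

Take variables $T,p_1,p_2,u,y$ and a set $K$ of $n-5$ further variables, with a distinguished $c\in K$. Every DAG in the family has the edges
$$p_1\to T\leftarrow p_2,\qquad T\to u,\qquad u\to v\ \ (v\in K),\qquad v\to y\ \ (v\in\{p_1,p_2,T,u,c\}).$$
In $G$, the set $K$ is a complete DAG with $c$ first. For each pair $\{a,b\}\subseteq K\setminus\{c\}$ and each $S\subseteq K\setminus\{a,b,c\}$, form $G_{a,b,S}$ as follows. Order $K$ as $S$, $a$, $b$, then the rest with $c$ last, and include all forward edges except $a\to b$.

**Part (a).** In every member, Z0 gives all arrowheads at $y$ and the arrowheads at $T$ from $p_1,p_2$. Then Z1 gives $T\to u$. So the possible ancestors of $T$ are $T,p_1,p_2$, and each has $MMB^+$ equal to $W=\{T,p_1,p_2,u,c,y\}$.

**The marks differ.** In $G_{a,b,S}$, Z0 gives the collider $a\ast\!\!\to c\leftarrow\!\!\ast\,b$, and Z1 gives $T\to u\to c\to y$. So $T\in An(y)$ in every equivalent MAG, and the PAG has $T\to y$.

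Let $G'$ be obtained from $G$ by making the five edges at $y$ bidirected. It is ancestral. It is also maximal. An inducing path between nonadjacent vertices would have two interior vertices joined by a bidirected edge, but $y$ is an ancestor of no other vertex.

In $G$, every parent of a parent of $y$ is adjacent to $y$, so $G'$ has the same unshielded colliders as $G$. A path discriminating in $G$ has the form $\theta\to\alpha\leftarrow\beta\to\gamma$. If it is also discriminating in $G'$, then $\gamma\ne y$, so $\beta$ is a non-collider in both. By Fact 3, $G'$ is equivalent to $G$. The PAG of $G$ therefore has $T\circ\!\!\to y$.

**The tests agree.** Let $G^+$ be $G_{a,b,S}$ with $a\to b$ added. It has the skeleton and unshielded colliders of $G$, so the two DAGs are equivalent. Consider a test of a pair other than $\{a,b\}$, and let $B$ be the set of ancestors in $G_{a,b,S}$ of all variables in the test.

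If $b\notin B$, or if $B$ contains a common child of $a$ and $b$, then Fact 1 uses the same undirected graph for $G^+$ and $G_{a,b,S}$. Otherwise the undirected graph for $G^+$ is obtained by adding the vertex $a$ with its edges, if it is absent, and the edge $ab$. In it, $a$ and $b$ both have the clique $S\cup\{u,a,b\}$ as closed neighbourhood. A shortest path avoiding the conditioning set has neither as an interior vertex, so it uses nothing that was added. The answers therefore agree. Since $a,b\notin W$, this proves (b).

**Part (c).** The pair $a,b$ is always dependent in $G$. In $G_{a,b,S}$ it can be separated by $Z$ only if $Z\cap K=S$. Hence each test distinguishes $G$ from at most one $G_{a,b,S}$.

Run the algorithm on $G$ and on $G_{a,b,S}$ with the same randomness. The outputs coincide unless a distinguishing test is made, so on $G$ such a test is made with probability at least $1/3$. Summing over the family, the expected number of tests on $G$ is at least $\frac13\binom{n-6}{2}2^{n-8}$. ∎

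### B.3 Proof of Theorem 3

Part (a) follows from Fact 1, since each $H_B$ is a subgraph of $H$.

For (b), every vertex outside $Un$ has a childless descendant outside $Un$. That descendant is not safe, so it is outside $X$. Hence $An^*(\mathbf O\setminus X)=\mathbf O$, and the graph in Fact 1 is $H$ itself.

For (c), a path that is active given $S$ and blocked given $S\cup\{w\}$ has $w$ as a non-collider.

For (d), suppose $w$ is not safe. Then collider paths from any two of its $H$-neighbours both end with an arrowhead at $w$. They concatenate to a collider walk, so those neighbours are adjacent in $H$. ∎

### B.4 Proof of Theorem 4

**Lemma 3.** *Suppose $F\subseteq H$ and all variables in $U$ are safe. A call to Link from Sweep preserves these properties. If it adds $s$ variables to $U$ and selects $q$ pieces, then $q\ge1$, and it can be carried out with $O((s+q)\log n)$ tests. It increases the $F$-degree of at least $q$ variables that were light when it was called.*

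*Proof.* In line 1, add the elements of $X'\setminus U$ one at a time to $X'\cap U$. The predicate $\mathrm{Dep}(y,z;\cdot)$ is false at the start of this chain and true at its end. Bisection finds a step from false to true with $O(\log n)$ tests; monotonicity is not needed. The variable found is new, and it is safe by Theorem 3(c).

In lines 2 and 3, only safe variables and the two tested variables are left out of the conditioning set. By Theorem 3(a,b), the tests are exact connectivity queries in $H$, and so are monotone.

*Finding the family.* List the pieces and start with none selected. While the selected pieces do not connect $y$ to $z$, find by bisection the shortest prefix of the list that connects them together with the selected pieces. Select its last piece, and keep in the list only the pieces before it. By monotonicity the resulting family is minimal. This takes $O(q\log n)$ tests, and $q\ge1$ because $\mathrm{Dep}(y,z;\emptyset)$ is false.

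*Ordering it.* Contract each selected piece in $H$. By minimality, $y$, the selected pieces and $z$ form an induced path. A piece $C$ precedes $C'$ exactly when $y$ is connected to a vertex of $C$ through the selected pieces other than $C'$. This is one test, so sorting takes $O(q\log n)$ tests.

*Finding the edges.* Order each of $C_{i-1}$ and $C_i$ so that all its prefixes are connected in $F$, and let $c,c'$ be the first vertices. Nonempty prefixes $D,D'$ are joined by an edge of $H$ exactly when $\mathrm{Dep}(c,c';(D\cup D')\setminus\{c,c'\})$. Minimize $D'$ with $D=C_{i-1}$, and then minimize $D$, both by bisection. The last vertices of the two prefixes are adjacent in $H$.

Each edge found is new, because it joins two different pieces or joins $y$ to $X'$. Its endpoint in $C_i$ was light at the start of the call, and these $q$ endpoints are distinct. ∎

Every call to Link adds an edge, so Sweep terminates. Roots are always light, and their blankets are in $F$ from the start.

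**Lemma 4.** *At the end of Sweep$(X)$, we still have $F\subseteq H$, all variables in $U$ are safe, and the following hold.*

*(S1) If $c$ is light and $x,y\in W_c$ are adjacent in $H$, they are adjacent in $F$.*

*(S2) The $F$-neighbours of a light variable outside $U$ are pairwise adjacent in $F$.*

*(S3) Let $v_0,\dots,v_l$ be a path from a root whose interior vertices are light. Suppose either that $X=\mathbf O$ and this is a collider-free path of $\mathcal M$, or that $X\subseteq U$ and this is a path of $H$ with interior in $X$. Then all its edges are in $F$.*

*Proof.* Every pair that is eligible at the end has been handled, which gives (S1). By (S1) and Theorem 3(d), line 2 of Sweep adds only safe variables. That line also gives (S2).

We prove (S3) by induction on $l$. The case $l=1$ holds because $v_0$ is a root. Let $y=v_l$, and suppose $v_{l-1}y\notin F$. Take the least $i$ such that none of $v_i,\dots,v_{l-1}$ is $F$-adjacent to $y$, and put $z=v_i$. Either $z$ is the root, or $v_{i-1}$ is a common light $F$-neighbour of $y$ and $z$. So $(y,z)$ was handled.

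As $yz\notin F$, its handling ended with $\mathrm{Dep}(y,z;X')$ false. Since $F$ only grows, that set $X'$ contained $v_{i+1},\dots,v_{l-1}$. In the first case of (S3), the subpath from $z$ to $y$ was then active. In the second case, Theorem 3(b) gives dependence. Either way we have a contradiction. ∎

A *stage* is one execution of lines 3–5 of Algorithm 1, with a fixed $k$. A variable that is light at the end of a stage is light throughout it. Call $x$ *complete* if $W_x=MMB^+(x)$.

**Lemma 5.** *Let $v_0,\dots,v_l$ be an uncovered collider-free path of $\mathcal M$ from a root. If its interior vertices are light at the end of a stage, then by that time its edges are in $F$ and its interior vertices are complete.*

*Proof.* By (S3), its edges are in $F$ after Sweep$(\mathbf O)$.

Consider the start of any later sweep in the stage. Property (S2) holds, since $F$ has not changed since the previous sweep. Call $v_0$ and the interior vertices in $U$ *anchors*. A *gap* is a maximal run $v_{h+1},\dots,v_{h+g}$ of interior vertices outside $U$; the vertex $v_h$ before it is an anchor.

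Applying (S2) successively at $v_{h+1},\dots,v_{h+g}$ shows that $v_h$ is $F$-adjacent to all of $v_{h+1},\dots,v_{h+g+1}$. Hence $g\le k-1$, and consecutive anchors are adjacent in $F$.

The sweep makes every anchor $v$ complete. To see this, let $y\in MMB(v)$. If $y$ is not an earlier anchor, apply (S3) to the path of anchors up to $v$, followed by $y$. If $y$ is an earlier anchor, exchange the roles of $v$ and $y$.

The examination after the sweep adds the first vertex $v_{h+1}$ of each gap to $U$. Indeed, $v_{h+2}$ lies in $W_{v_h}$ and is nonadjacent to $v_h$ in $\mathcal M$. By (C3), some subset of $W_{v_h}$ separates them. Every separator contains the non-collider $v_{h+1}$, so Theorem 3(c) applies.

After $k-1$ repetitions in line 4 no gap remains. The last sweep then makes all interior vertices complete. ∎

For $x\in\mathbf A$, a *route* to $x$ is a path $v_0,\dots,v_l=x$ from a root such that no edge $v_{i-1}v_i$ has an arrowhead at $v_i$ in $\mathcal P$. A route lies in $\mathbf A$. Let $d(x)$ be the least length of a route to $x$.

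**Lemma 6.** *A shortest route is uncovered, and is collider-free in $\mathcal M$.*

*Proof.* Suppose $v_{i-1}$ and $v_{i+1}$ are adjacent. By minimality, $v_{i-1}\ast\!\!\to v_{i+1}$ in $\mathcal P$. The mark at $v_{i+1}$ on its edge to $v_i$ is a circle or a tail.

If it is a circle, Fact 2 gives $v_{i-1}\ast\!\!\to v_i$. If it is a tail, every equivalent MAG has $v_{i+1}\to v_i$ and $v_{i+1}\notin An^*(v_{i-1})$. Hence every equivalent MAG has $v_i\notin An^*(v_{i-1})$, and again $v_{i-1}\ast\!\!\to v_i$ in $\mathcal P$. Both cases contradict the definition of a route.

So the route is uncovered. A collider on it would be unshielded and would appear in $\mathcal P$, which is also excluded. ∎

**Lemma 7.** *If all of $\mathbf A$ is light at the end of a stage, then all of $\mathbf A$ is complete.*

*Proof.* We use induction on $d(x)$. Roots are complete. Let $v_0,\dots,v_l=x$ be a shortest route with $l\ge1$, and put $u=v_{l-1}$. Let $y\in MMB(x)$, with collider path $x=c_0,\dots,c_j=y$.

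By (S1), it suffices to find a complete $c\in\mathbf A$ with $x,y\in MMB^+(c)$. Every $c_i$ satisfies $x,y\in MMB^+(c_i)$. By induction we are done if $y\in MMB^+(u)$, or if some $c_i$ is in $\mathbf A$ with $d(c_i)<l$. Assume neither holds. Then the collider path avoids $v_0,\dots,v_{l-1}$, and $y$ is nonadjacent to $u$.

Let $i\ge1$ be least with $c_i$ nonadjacent to $u$, and put $c=c_{i-1}$. The vertex $c$ is a non-collider on $u,c,c_i$, since otherwise $y\in MMB(u)$.

The edge between $u$ and $c$ has no arrowhead at $c$ in $\mathcal P$. For $i=1$ it is the last edge of the route. For $i>1$, the edge from $c_i$ has an arrowhead at $c$, so $c\to u$ in $\mathcal M$.

Thus $c\in\mathbf A$, and $v_0,\dots,v_{l-1},c$ is a shortest route to $c$. By Lemma 6 and the choice of $i$, its extension by $c_i$ is uncovered and collider-free. Its interior lies in $\mathbf A$ and contains $c$. By Lemma 5, $c$ is complete. ∎

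**Correctness.** Suppose $\mathbf A$ contains a heavy variable at the end of a stage, and choose one with least $d$. By Lemmas 5 and 6, the edges of a shortest route to it are in $F$. Consecutive vertices of the route cannot be separated. By Theorem 1(a), no statement $v_i\notin An^*(v_{i-1})$ is recorded. So the heavy variable lies in $\hat{\mathbf A}$, and the algorithm continues.

If $\mathbf A$ contains no heavy variable, Lemma 7 and Theorem 1 give $\hat{\mathbf A}=\mathbf A$, and the algorithm stops with the claimed output. This happens at the latest when $k=m$. Hence $k\le m$ throughout.

**Number of tests.** Note that $|\mathbf R|\le k+1$. There are five sources of tests.

- *Initial blankets.* Total conditioning at the roots takes $O(mn)$ tests.
- *Examinations.* The examined windows of any one variable are nested and have at most $m+1$ elements. All examinations together take at most $n\binom{m+1}{2}2^{m-1}$ tests.
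- *Link.* At most $n$ variables enter $U$. A variable can be light at the start of a call and gain degree during it at most $m+1$ times. By Lemma 3, all calls together take $O(mn\log n)$ tests, including the positive tests that trigger them.
- *Other tests in Sweep.* Each handled pair takes at most two further tests. Such a pair either ends in a root or lies among the first $k$ $F$-neighbours of some variable. So a sweep handles $O(k^2n)$ pairs. With $k+1$ sweeps per stage and at most $m$ stages, this gives $O(m^4n)$ tests.
- *Rule A3.* It takes $O(k^3n)$ tests per stage, and $O(m^4n)$ in total.

Since $m^4=O(m^22^m)$, the sum is $O(mn\log n+m^22^mn)$. ∎

### B.5 Proof of Theorem 5

**The graphs.** Let $q=\lfloor(n-1)/(m+1)\rfloor\ge1$. Take a path $T=s_0,s_1,\dots,s_q$ and disjoint cliques $K_1,\dots,K_q$ of size $m$. Join $s_i$ to one vertex $c_i\in K_i$, and leave any remaining variables isolated. The DAG $G$ orients the path and the edges $s_ic_i$ away from $T$, and orders each $K_i$ with $c_i$ first.

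For each $i$, each pair $\{a,b\}\subseteq K_i\setminus\{c_i\}$ and each $S\subseteq K_i\setminus\{a,b,c_i\}$, form a *variant* of $G$ in three steps:

1. Reverse the path $s_0,\dots,s_i,c_i$.
2. Order $K_i$ as $S$, $a$, $b$, then the rest with $c_i$ last.
3. Delete the edge $ab$.

All blankets in these DAGs have size at most $m$. In a variant, Z0 at $c_i$ and repeated use of Z1 give $s_1\to T$. The PAG of $G$ has no arrowhead at $T$. So the correct outputs differ.

**Distinguishing tests.** Call each $K_i$, and each edge outside the cliques, a *cell*. In all these DAGs, the edges into any one vertex lie in a single cell.

Consider a pair other than $\{a,b\}$ in the component of $T$. Its shortest path in the skeleton of $G$ is also present in the variant. Every path between the pair visits each interior vertex of that shortest path and changes cell there, so that vertex is a non-collider. In both graphs, therefore, the pair is separated exactly when the conditioning set contains one of these interior vertices. Pairs containing an isolated variable are always independent.

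The pair $\{a,b\}$ is always dependent in $G$. In the variant it can be separated by $Z$ only if $Z\cap K_i=S$. As in the proof of Theorem 2(c), for each variant the algorithm run on $G$ makes such a test with probability at least $1/3$. Each test serves at most one variant, so
$$Q\ \ge\ \tfrac13\,q\binom{m-1}{2}2^{m-3}=\Omega(m2^mn).$$

**The term $n\log n$.** Use the construction with cliques of size three, which is admissible for every $m\ge3$. Now $q=\lfloor(n-1)/4\rfloor$. Assign the $2q$ clique vertices other than the $c_i$ to the cliques uniformly at random. The pairs $K_i\setminus\{c_i\}$ then form a uniform perfect matching.

For every assignment, the algorithm run on $G$ tests each matched pair with probability at least $1/3$. The number of matched pairs tested is at most $q$ and has mean at least $q/3$. It is therefore at least $j=\lceil q/6\rceil$ with probability at least $1/5$. Fix the algorithm's randomness so that this still holds over the random assignment.

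The resulting decision tree has at most $2^Q$ leaves, and the pairs tested on the way to a leaf have at most $2^Q$ subsets. A given set of $j$ disjoint pairs lies in the random matching with probability
$$\frac1{(2q-1)(2q-3)\cdots(2q-2j+1)}\le q^{-j}.$$
A union bound gives $4^Qq^{-j}\ge1/5$, so $Q=\Omega(n\log n)$. Combining the two bounds proves the theorem. ∎
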